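\documentclass[reprint, amsmath, amssymb, nofootinbib, aps, pra]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\DeclareMathOperator\tr{Tr}
\newcommand\id{\mathbb{I}}
\newcommand\E{\mathbb{E}}
\newcommand{\ez}{\epsilon_{\circ}}
\newcommand{\risk}{\varepsilon_*}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Elementary theory of fidelity estimation with confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fidelity estimate is most useful when its error bar can be trusted. The minimax method of Seshadri \textit{et al.}\ supplies such an error bar for any measurement protocol. Its main results say that the error bar is nearly minimax optimal, and that its smallest value over all protocols with $R$ shots is $\frac12\sqrt{1-(\delta/2)^{2/R}}$ at confidence level $1-\delta$. We give short, self-contained proofs of both, with no loss in the constants. The first uses a supporting line and one derivative in place of the Sion--Kakutani minimax theorem. The second uses the Cauchy--Schwarz inequality and a difference of two squares in place of quantum distinguishability bounds and a Karush--Kuhn--Tucker analysis. The sample complexities for stabilizer states and randomized Pauli measurements follow in a few lines.
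\end{abstract}

\maketitle

\section{Introduction}
An experiment that aims at a pure state $\rho$ and produces a state $\sigma$ is usually graded by the fidelity $\tr(\rho\sigma)$. This one number can be learned far more cheaply than $\sigma$ itself. Direct fidelity estimation~\cite{FL,dS} does so, but it dictates which measurements must be performed. Seshadri \textit{et al.}~\cite{main,PRL} removed this restriction by adapting a statistical construction of Juditsky \& Nemirovski~\cite{JN}. Their \emph{minimax method} turns any list of measurements into an estimator and an error bar, called the risk.

Two results are central to the method. One is the guarantee that the risk defines a valid and nearly minimax optimal confidence interval (Eqs.~(2) and (3) of Ref.~\cite{main}). It is imported from Refs.~\cite{JN,SB}, which prove it with the Sion--Kakutani theorem. The other is the main theorem proved in Ref.~\cite{main} itself, Theorem~II.1, which finds the best sample complexity of the method. Its proof passes through the quantum fidelity and trace distance of mixed states, and through the exact solution of a family of constrained optimization problems.

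Here, we prove both results from the definitions, without quoting any statement of Refs.~\cite{main,JN,SB}. For the guarantee, we write down the estimator first and verify it by differentiating at the pair of states that is hardest to tell apart. This combines two classical ideas: the tests between convex sets of Le~Cam and Birg\'e~\cite{LeCam,Birge}, and Donoho's use of a hardest pair and the slope of a modulus of continuity~\cite{Donoho}. For the sample complexity, we work directly with outcome probabilities, so that no optimization problem has to be solved.

Section~\ref{sec:method} states the results, and section~\ref{sec:comparison} compares the proofs with earlier ones and identifies the steps we have kept. Complete proofs are in Appendices~\ref{app:theory} and~\ref{app:sample}.

\section{Minimax method\label{sec:method}}
\subsection{Fidelity estimation using the minimax method}
We use the setting of Ref.~\cite{main}. Let $\mathcal X$ be the set of density matrices on $\mathbb C^d$, $d\ge2$. Fix a pure target $\rho$ and write $F(\chi)=\tr(\rho\chi)$. A protocol consists of positive operator-valued measures (POVMs) $\{E^{(l)}_k\}_{k=1}^{N_l}$, $l=1,\dots,L$. The $l^{\text{th}}$ is measured on $R_l\ge1$ independent copies, for a total of $R=\sum_lR_l$ shots. The outcome probabilities are
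\begin{equation}
 p^{(l)}_\chi(k)=\frac{\tr(E^{(l)}_k\chi)+\ez/N_l}{1+\ez}.
\end{equation}
Ref.~\cite{main} takes $\ez>0$ when constructing the estimator and neglects $\ez$ when computing sample complexities. We allow any $\ez\ge0$ and keep track of it.

Let $o=(o^{(l)}_j)$ be the record of all $R$ outcomes, $P_\chi$ its distribution, and $\E_\chi$ the corresponding expectation. An estimator is a real function of $o$. It is \emph{affine} if it has the form $\phi(o)=\sum_{l,j}\phi^{(l)}(o^{(l)}_j)$. The $\delta$-risk of an estimator $\widehat F$ is
\begin{equation*}
 \mathcal R(\widehat F;\delta)=\inf\Big\{\varepsilon:\ \sup_{\chi\in\mathcal X}P_\chi\big[|\widehat F-F(\chi)|>\varepsilon\big]<\delta\Big\},
\end{equation*}
and its infimum over all estimators is the minimax optimal risk $\mathcal R_*(\delta)$.

Fix $\delta\in(0,1)$ and put $r=\ln(2/\delta)$. For affine $\phi$ and $\alpha>0$, let
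\begin{align}
 \Phi(\chi_1,\chi_2;\phi,\alpha)={}&F(\chi_1)-F(\chi_2)+2\alpha r\nonumber\\
 &+\alpha\ln\big(\E_{\chi_1}e^{-\phi/\alpha}\ \E_{\chi_2}e^{\phi/\alpha}\big).
\end{align}
Since the shots are independent, this is the function in Eq.~(4) of Ref.~\cite{main}. The risk of the minimax method is
\begin{equation}
 \risk=\frac12\sup_{\chi_1,\chi_2\in\mathcal X}\ \inf_{\phi,\alpha}\Phi(\chi_1,\chi_2;\phi,\alpha).
\end{equation}

\subsection{Affine estimator for fidelity}
The difficulty of telling two states apart is measured by the Hellinger affinity
\begin{align}
 B(\chi_1,\chi_2)&=\sum_o\sqrt{P_{\chi_1}(o)P_{\chi_2}(o)}=\prod_lB_l^{R_l},\\
 B_l(\chi_1,\chi_2)&=\sum_k\sqrt{p^{(l)}_{\chi_1}(k)\,p^{(l)}_{\chi_2}(k)}\ \in[0,1].\nonumber
\end{align}
Following Refs.~\cite{DL,JN}, define for $t\ge0$
\begin{equation}
 \omega(t)=\tfrac12\max\big\{F(\chi_1)-F(\chi_2):B(\chi_1,\chi_2)\ge e^{-t}\big\}.
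\end{equation}
The maximum exists because the feasible set is compact and contains every pair with $\chi_1=\chi_2$.

We will see that $\risk=\omega(r)$ and that $\omega$ is concave and nondecreasing. Let $(\chi_1^*,\chi_2^*)$ attain $\omega(r)$, and let $\alpha_*\ge0$ be the slope of a supporting line of $\omega$ at $r$. The estimator, in the form given in Refs.~\cite{SB,main}, is
\begin{equation}
 \widehat F_*(o)=\underbrace{\frac{\alpha_*}{2}\ln\frac{P_{\chi_1^*}(o)}{P_{\chi_2^*}(o)}}_{\phi_*(o)}
 +\underbrace{\frac{F(\chi_1^*)+F(\chi_2^*)}{2}}_{c}.\label{eq:estimator}
\end{equation}
It is affine because $P_\chi$ is a product over shots. It has the following guarantee.

\begin{theorem}\label{thm:guarantee}
Let $\ez>0$ and $\delta\in(0,1/2)$. For every protocol,
\begin{equation}
 \mathcal R(\widehat F_*;\delta)\le\risk\le
 \frac{2\ln(2/\delta)}{\ln\frac{1}{4\delta(1-\delta)}}\,\mathcal R_*(\delta).\label{eq:guarantee}
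\end{equation}
Moreover, $\inf_{\phi,\alpha}\max_{\chi_1,\chi_2}\Phi=2\risk$, so $2\risk$ is the saddle-point value of $\Phi$. The same holds with any Hermitian operator in place of $\rho$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:estimation}.
\end{proof}

Ref.~\cite{main} states this for $\delta<1/4$, with the slightly larger factor $\vartheta(\delta)=2\ln(2/\delta)/\ln(1/(4\delta))$.

\subsection{Risk and the best sample complexity}
How small can a good choice of protocol make the risk? The answer depends only on
\begin{equation}
 u=\sqrt{1-(\delta/2)^{2/R}}.
\end{equation}

\begin{theorem}\label{thm:best}
Let $\rho$ be pure, $\delta\in(0,1)$ and $\ez\ge0$. Every protocol with $R$ shots has
\begin{equation}
 \risk\ge u/2,
\end{equation}
while $R$ repetitions of the POVM $\{\rho,\id-\rho\}$ give
\begin{equation}
 \risk\le(1+\ez)\,u/2.
\end{equation}
In particular, for $\ez=0$ the lower bound is attained, and a risk of at most $\varepsilon\in(0,1/2)$ can be achieved if and only if
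\begin{equation}
 R\ge\frac{2\ln(2/\delta)}{|\ln(1-4\varepsilon^2)|}.\label{eq:best}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sample}.
\end{proof}

The case $\ez=0$, $\delta<1/4$ is Theorem~II.1 of Ref.~\cite{main}. Our proof of Theorem~\ref{thm:best} does not depend on Theorem~\ref{thm:guarantee}.

\subsection{Toy problem: measuring the target projector}
For the optimal protocol, the estimator can be found by hand. Take $\ez=0$ and the POVM $\{\rho,\id-\rho\}$. Varying $\delta$ in Theorem~\ref{thm:best} gives $\omega(t)=\frac12\sqrt{1-e^{-2t/R}}$ near $t=r$, so $\alpha_*=\omega'(r)=(1-u^2)/(2Ru)$. The optimal pair, given in Eq.~\eqref{eq:pair}, has outcome probabilities $(1\pm u)/2$. These are positive, which is all that Lemma~\ref{lem:moment} requires, so $\mathcal R(\widehat F_*;\delta)\le u/2$ even though $\ez=0$. If $f$ is the observed frequency of the outcome $\rho$, Eq.~\eqref{eq:estimator} becomes
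\begin{equation}
 \widehat F_*=\frac12+\frac{1-u^2}{2u}\ln\!\Big(\frac{1+u}{1-u}\Big)\Big(f-\frac12\Big).
\end{equation}
For $R=100$ and $\delta=0.05$, this is approximately $0.952f+0.024$, the estimator found numerically in section~II\,B of Ref.~\cite{main}.

\subsection{Stabilizer states and the randomized Pauli measurement scheme}
Let $d=2^n$, let $W_1,\dots,W_{d^2-1}$ be the non-identity Pauli operators, and put $w_i=\tr(W_i\rho)$ and $\mathcal N=\sum_i|w_i|$. One shot of the scheme in Ref.~\cite{main} draws $i$ with probability $|w_i|/\mathcal N$, measures $\operatorname{sign}(w_i)W_i$, and records only the result $\pm1$. The proof of Theorem~\ref{thm:best} also covers this measurement, and recovers Theorem~II.2 of Ref.~\cite{main}.

\begin{corollary}\label{cor:pauli}
We have $d-1\le\mathcal N\le(d-1)\sqrt{d+1}$, and the scheme has $\risk\le(1+\ez)\,\mathcal Nu/d$. For $\ez=0$, its risk is therefore at most $\varepsilon\in(0,1/2)$ whenever
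\begin{equation}
 R\ge\frac{2\ln(2/\delta)}{|\ln(1-d^2\varepsilon^2/\mathcal N^2)|}.\label{eq:pauli}
\end{equation}
\end{corollary}
\begin{proof}
See the end of Appendix~\ref{app:sample}.
\end{proof}

For a stabilizer state, the scheme samples the $d-1$ non-identity stabilizers uniformly and $\mathcal N=d-1$. This gives Proposition~II.1 of Ref.~\cite{main}.

\section{Comparison with other proofs\label{sec:comparison}}
\subsection{Proofs through a minimax theorem}
Juditsky \& Nemirovski~\cite{JN} check that $\Phi$ is continuous and concave-convex, apply the Sion--Kakutani theorem, and extract an estimator from an approximate minimizer. Seshadri \& Becker~\cite{SB}, whose work is closest to our Theorem~\ref{thm:guarantee}, justify the explicit form in Eq.~\eqref{eq:estimator}. They apply Sion--Kakutani again at fixed $\alpha$, and use a coercivity result and a description of all minimizers from Ref.~\cite{GJN}. Polyanskiy \& Wu~\cite{PW} treat the related quadratic risk with Ky Fan's minimax theorem. These works cover more general statistical models than the finite-outcome ones needed for fidelity estimation.

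Our proof needs no minimax theorem, no convexity in $(\phi,\alpha)$, no coercivity and no description of the minimizers. The derivative in Eq.~\eqref{eq:derivative} replaces all four, and the saddle-point property comes out as a consequence. The same differentiation is familiar from the Le~Cam--Birg\'e test (see Ref.~\cite{PWbook} for an account). Here it is applied to an objective that also contains the fidelity, so it yields an estimator. The supporting line is an elementary form of the observation in Appendix~B of Ref.~\cite{main} that $\alpha_*$ is a Lagrange multiplier.

Two short steps are kept from Ref.~\cite{JN} and reproved below: the evaluation of $\inf\Phi$, and the use of Le~Cam's two-point argument together with concavity. The small improvement over $\vartheta(\delta)$ comes from the standard sharp form of the two-point bound~\cite{Tsybakov}, and we do not claim it as new.

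\subsection{Proof through quantum distinguishability}
The lower bound of Theorem~\ref{thm:best} is obtained in Ref.~\cite{main} from the characterization of quantum fidelity as a minimum over POVMs, followed by a trace-distance bound and the Fuchs--van de Graaf inequality. We use essentially the same pair of states, but check in one line that it is feasible for every measurement. None of those three results is needed.

Attainment is deduced there from Theorem~C.1, which reduces the risk of a family of two-outcome POVMs to a one-dimensional problem. That takes the Karush--Kuhn--Tucker conditions, a change of variables and an analysis of the feasible region. The sample complexities need only an upper bound on this risk, and the classical inequality in Lemma~\ref{lem:cs}(b) gives the same upper bound at once. We therefore neither use nor reprove the exact formula of Theorem~C.1.

\section{Concluding remarks and future research}
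The validity, near-optimality and best sample complexity of the minimax method all follow from the Cauchy--Schwarz inequality, Markov's inequality and one-variable calculus. Theorem~\ref{thm:guarantee} uses only that the states form a compact convex set on which $F$ and the positive outcome probabilities are affine. It thus remains true when prior knowledge restricts the state to a closed convex subset of $\mathcal X$. Since the proof is a first-order condition, it would be interesting to use it to certify estimators built from pairs of states that a numerical solver has optimized only approximately.

\appendix
\section{Minimax Method: Theory\label{app:theory}}
\subsection{Hellinger affinity}
We start with two known consequences of the Cauchy--Schwarz inequality~\cite{JN,Tsybakov}. With the convention $\ln0=-\infty$, write
\begin{equation*}
 G_\alpha(\chi_1,\chi_2)=F(\chi_1)-F(\chi_2)+2\alpha\big(r+\ln B(\chi_1,\chi_2)\big).
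\end{equation*}

\begin{lemma}\label{lem:cs}
\textnormal{(a)} For every $\ez\ge0$, we have $\risk=\omega(r)$.

\textnormal{(b)} If two distributions $p,q$ on a finite set give some event the probabilities $a$ and $b$, then
\begin{equation*}
 \sum_k\sqrt{p(k)q(k)}\le\sqrt{1-(a-b)^2}.
\end{equation*}
\end{lemma}
\begin{proof}
(a) By Cauchy--Schwarz, $\E_{\chi_1}e^{-\phi/\alpha}\,\E_{\chi_2}e^{\phi/\alpha}\ge B^2$. Conversely, let $Q_i\ge P_{\chi_i}$ be the product obtained by adding $\eta>0$ to every single-shot probability. For the affine function $\phi=\frac\alpha2\ln(Q_1/Q_2)$, both expectations are at most $\sum_o\sqrt{Q_1Q_2}$, which tends to $B$ as $\eta\to0$. Hence $\inf_\phi\Phi=G_\alpha$. The infimum of $G_\alpha$ over $\alpha>0$ is $F(\chi_1)-F(\chi_2)$ if $B\ge e^{-r}$, and $-\infty$ otherwise.

(b) Apply Cauchy--Schwarz on the event and on its complement, and then once more:
\begin{align*}
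 \sum_k\sqrt{p(k)q(k)}&\le\sqrt a\,\sqrt b+\sqrt{1-b}\,\sqrt{1-a}\\
 &\le\sqrt{(a+1-b)(b+1-a)}.\qedhere
\end{align*}
\end{proof}

\subsection{Fidelity estimation\label{app:estimation}}
The next lemma takes the place of the minimax theorem. It applies to any $\alpha_*>0$, so it also covers the case where $\alpha_*$ is computed only to a finite precision.

\begin{lemma}\label{lem:moment}
Let $\alpha_*>0$. Suppose that $(\chi_1^*,\chi_2^*)$ maximizes $G_{\alpha_*}$ over $\mathcal X\times\mathcal X$ with value $2\varepsilon$, and that both states give every outcome a positive probability. Then the estimator in Eq.~\eqref{eq:estimator} satisfies, for every $\sigma\in\mathcal X$ and both signs,
\begin{equation}
 \E_\sigma\,e^{\pm(F(\sigma)-\widehat F_*)/\alpha_*}\le\frac\delta2\,e^{\varepsilon/\alpha_*}.\label{eq:moment}
\end{equation}
Consequently, $\mathcal R(\widehat F_*;\delta)\le\varepsilon$.
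\end{lemma}
\begin{proof}
Evaluate $B$ and $B_l$ at $(\chi_1^*,\chi_2^*)$, and put
\begin{equation*}
 m_l=\frac1{B_l}\sum_kp^{(l)}_\sigma(k)\sqrt{p^{(l)}_{\chi_2^*}(k)\big/p^{(l)}_{\chi_1^*}(k)}.
\end{equation*}
Move the first state along $\chi_1^*+t(\sigma-\chi_1^*)$, $t\in[0,1]$. The derivative of $\ln B_l$ at $t=0$ is $(m_l-1)/2$. Since $G_{\alpha_*}$ is maximal at $t=0$,
\begin{equation}
 F(\sigma)-F(\chi_1^*)+\alpha_*\sum_lR_l(m_l-1)\le0.\label{eq:derivative}
\end{equation}
Independence of the shots and $m_l\le e^{m_l-1}$ now give
\begin{equation*}
 \E_\sigma\,e^{-\phi_*/\alpha_*}=B\prod_lm_l^{R_l}\le B\,e^{(F(\chi_1^*)-F(\sigma))/\alpha_*}.
\end{equation*}
Multiply by $e^{(F(\sigma)-c)/\alpha_*}$. The definition of $\varepsilon$ says that $F(\chi_1^*)-c=\varepsilon-\alpha_*(r+\ln B)$, so we obtain Eq.~\eqref{eq:moment} with the plus sign. Exchanging the two states and replacing $F$ by $-F$ preserves $G_{\alpha_*}$ and negates $\widehat F_*$, which gives the minus sign.

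For any $\eta>0$, Markov's inequality applied to each sign yields
\begin{equation*}
 P_\sigma\big[|\widehat F_*-F(\sigma)|>\varepsilon+\eta\big]\le\delta e^{-\eta/\alpha_*}.
\end{equation*}
This bound is less than $\delta$ and does not depend on $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guarantee}]
Since $\sqrt{xy}$ is concave, each $B_l$ is concave in the pair of states, and hence so is $\ln B=\sum_lR_l\ln B_l$. A mixture of pairs that attain $\omega(t_0)$ and $\omega(t_1)$ is therefore feasible at the same mixture of $t_0$ and $t_1$. As $F$ is linear, $\omega$ is concave. It is also nonnegative and nondecreasing, so it has a supporting line at $r$ with slope $\alpha_*\ge0$:
\begin{equation*}
 \omega(t)\le\risk+\alpha_*(t-r)\qquad(t\ge0).
\end{equation*}
Taking $t=-\ln B(\chi_1,\chi_2)$ shows that $G_{\alpha_*}\le2\risk$ for all pairs. Equality holds at $(\chi_1^*,\chi_2^*)$, because there $F(\chi_1^*)-F(\chi_2^*)=2\risk$ and $r+\ln B\ge0$.

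If $\alpha_*>0$, Lemma~\ref{lem:moment} gives $\mathcal R(\widehat F_*;\delta)\le\risk$. Multiplying Eq.~\eqref{eq:moment} for $(+,\chi_1)$ and $(-,\chi_2)$ also gives $\Phi(\chi_1,\chi_2;\phi_*,\alpha_*)\le2\risk$ for all pairs.

If $\alpha_*=0$, then $\chi_1^*$ maximizes $F$ and $\chi_2^*$ minimizes it. The constant $\widehat F_*=c$ is then within $\risk$ of every $F(\sigma)$, and $\Phi(\chi_1,\chi_2;0,\alpha)\le2\risk+2\alpha r$ for all $\alpha>0$.

In both cases we have the first inequality in Eq.~\eqref{eq:guarantee} and $\inf\max\Phi\le2\risk$. The reverse inequality $\inf\max\Phi\ge\sup\inf\Phi$ holds for any function.

It remains to bound $\mathcal R_*(\delta)$ from below. Define $s$ by $e^{-2s}=4\delta(1-\delta)$, so that $0<s<r$, and let $(\chi_1,\chi_2)$ attain $\omega(s)$. Suppose that some estimator $\widehat F$ has $\delta$-risk less than $\omega(s)$. The event $\widehat F>\frac12(F(\chi_1)+F(\chi_2))$ then has probability more than $1-\delta$ under $\chi_1$ and less than $\delta$ under $\chi_2$. By Lemma~\ref{lem:cs}(b),
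\begin{equation*}
 B(\chi_1,\chi_2)^2<1-(1-2\delta)^2=e^{-2s},
\end{equation*}
contradicting the feasibility of the pair. Thus $\mathcal R_*(\delta)\ge\omega(s)$. Concavity and $\omega(0)\ge0$ give $\omega(s)\ge(s/r)\,\omega(r)$, which is the second inequality in Eq.~\eqref{eq:guarantee}.

Only the linearity of $F$ was used, so $\rho$ may be any Hermitian operator.
\end{proof}

\section{Minimax Method: Sample Complexity\label{app:sample}}
By Lemma~\ref{lem:cs}(a), $2\risk$ is the largest value of $F(\chi_1)-F(\chi_2)$ over the pairs with
\begin{equation}
 B(\chi_1,\chi_2)\ge\delta/2=(1-u^2)^{R/2}.\label{eq:feasible}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
Choose a state $\tau$ orthogonal to $\rho$ and set
\begin{equation}
 \chi_\pm=\frac{1\pm u}{2}\,\rho+\frac{1\mp u}{2}\,\tau,\label{eq:pair}
\end{equation}
so that $F(\chi_+)-F(\chi_-)=u$. If an outcome has probabilities $x$ and $y$ under $\rho$ and $\tau$, the product of its probabilities under $\chi_+$ and $\chi_-$ is
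\begin{equation*}
 \Big(\frac{x+y}2\Big)^2-u^2\Big(\frac{x-y}2\Big)^2\ge(1-u^2)\Big(\frac{x+y}2\Big)^2.
\end{equation*}
Taking square roots and summing over outcomes gives $B_l(\chi_+,\chi_-)\ge\sqrt{1-u^2}$ for every POVM. So the pair satisfies Eq.~\eqref{eq:feasible}, and $\risk\ge u/2$.

Conversely, suppose that a single POVM is repeated $R$ times, and that one of its outcomes has probability $\beta+\kappa F(\chi)$, with constants $\beta$ and $\kappa>0$. Any pair satisfying Eq.~\eqref{eq:feasible} has $B_1\ge\sqrt{1-u^2}$, so Lemma~\ref{lem:cs}(b) gives $\kappa\,(F(\chi_1)-F(\chi_2))\le u$. Therefore
\begin{equation}
 \risk\le u/(2\kappa).\label{eq:kappa}
\end{equation}
The POVM $\{\rho,\id-\rho\}$ has $\kappa=1/(1+\ez)$. Finally, Eq.~\eqref{eq:best} is the inequality $u\le2\varepsilon$ solved for $R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pauli}]
The expansion $\rho=(\id+\sum_iw_iW_i)/d$ shows that the Born probability of recording $+1$ is
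\begin{equation*}
 \frac12+\frac1{2\mathcal N}\sum_iw_i\tr(W_i\chi)=\frac12+\frac{dF(\chi)-1}{2\mathcal N}.
\end{equation*}
So Eq.~\eqref{eq:kappa} applies with $\kappa=d/(2\mathcal N(1+\ez))$. The same expansion and $\tr(\rho^2)=1$ give $\sum_iw_i^2=d-1$. Then $|w_i|\le1$ and Cauchy--Schwarz give
\begin{equation*}
 d-1\le\mathcal N\le\sqrt{(d^2-1)(d-1)}.
\end{equation*}
In particular $d\varepsilon/\mathcal N<1$, and Eq.~\eqref{eq:pauli} is the inequality $u\le d\varepsilon/\mathcal N$ solved for $R$.
\end{proof}

\end{document}
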